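\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\Var}{Var}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Eall}{\mathbf{E}}
\newcommand{\op}{\operatorname{o}_{\P}}
\newcommand{\Op}{\operatorname{O}_{\P}}
\newcommand{\nm}[1]{\lVert #1\rVert_2}
\newcommand{\one}{\mathbf{1}}
\newcommand{\toP}{\overset{P}{\longrightarrow}}

\title{Outcome-Informed Weighting: A Short Proof of Double Robustness\\ and the Exact Condition for the Normal Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Augmented Marginal outcome density Ratio (AMR) estimator of Yang and Evans estimates an average treatment effect by regressing inverse propensity weights on an adjusted outcome. Their proof of its double robustness appeals to the same property of the augmented inverse propensity weighted (AIPW) estimator. We give a direct proof, in a few lines, that assumes nothing about AIPW, uses no limit theorem, and produces a finite-sample bound. The same estimates settle their two asymptotic normality theorems. These are false as stated: in a randomized trial with eight support points, the limiting variance is 31 times the asserted one. We give a necessary and sufficient condition for the asserted limit, and show that it holds whenever the outcome has a density given treatment and covariates.

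\medskip\noindent
\textit{Key words:} average treatment effect, conditional expectation, cross-fitting, double robustness.
\end{abstract}

\section{Introduction}

Inverse propensity weights can vary greatly for reasons unrelated to the outcome. To remove this variation from the AIPW estimator \citep{robins1994}, \citet{yang2025} replace each weight by an estimate of its conditional mean given an adjusted outcome. Their main guarantee for the resulting AMR estimator, their Theorem~1, is double robustness: if the conditional mean is estimated consistently, then consistency of either the propensity score or the outcome regressions is enough. Their Theorems~2 and~3 add rate conditions and assert a normal limit.

The original proof of double robustness compares three sample averages: AMR, an oracle version of AMR, and AIPW. It bounds the first difference in an empirical norm, applies a law of large numbers to the second, and then quotes the double robustness of AIPW. Written out in full, it also needs a passage from the population norm to the empirical norm and, inside the quoted result, a bias calculation and a second law of large numbers.

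The detour through the AIPW average adds and subtracts a sampling error that AMR does not have. We bound the expected absolute error of AMR directly. This takes one pointwise identity, the variance of one sample mean, and the Cauchy--Schwarz inequality. The complete argument is Appendix~\ref{app:dr}. It also removes the hypothesis that the true inverse propensity score is bounded.

We do not prove the two normality theorems as printed, because they are false. An arbitrarily small error in the adjusted outcome can encode the covariates, and conditioning on that outcome may then remove no variation at all. We isolate the single term responsible, and prove that the asserted limit holds exactly when this term vanishes asymptotically.

Section~\ref{sec:background} fixes notation and reviews earlier work. Section~\ref{sec:method} defines the estimators and states the finite-sample bound. Section~\ref{sec:asymptotic} contains the three theorems and the counterexample, and Section~\ref{sec:discussion} concludes. Proofs are collected in Appendix~\ref{app:proofs}.

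\section{Background}\label{sec:background}

\subsection{Problem set-up and notation}

We keep the notation of \citet{yang2025}. The data are $n$ independent copies of $Z=(X,A,Y)$, with covariates $X$, treatment $A\in\{0,1\}$ and real outcome $Y$. The potential outcomes are $Y^0,Y^1$. Put
\[
\pi(X)=\P(A=1\mid X),\qquad \mu^a(X)=\E[Y^a\mid X],\qquad \tau=\mu^1-\mu^0 .
\]
The target is $\theta=\E[Y^1-Y^0]=\E\,\tau(X)$.

\begin{assumption}[Identification]\label{ass:id}
We have $0<\pi<1$ and $Y=Y^A$, and $(Y^0,Y^1)$ is independent of $A$ given $X$.
\end{assumption}

Consequently $\E[Y\mid A,X]=\mu^A(X)$. The signed weight and the adjusted outcome are
\[
h=\frac{A-\pi}{\pi(1-\pi)}=\frac{A}{\pi}-\frac{1-A}{1-\pi},
\qquad
Y^*=Y-\mu^*(X),\quad\text{where }\ \mu^*=\pi\mu^0+(1-\pi)\mu^1 .
\]
Substituting estimates $\hat\pi,\hat\mu^a$ gives $\hat h$, $\hat\mu^*$ and $\hat Y^*$. The AIPW estimator is the sample average of $\hat h\hat Y^*$.

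\begin{assumption}[Boundedness]\label{ass:bd}
We have $\E Y^2<\infty$. For constants $c,C>0$ not depending on $n$, we have $c\le\hat\pi\le 1-c$ and $|\mu^a|,|\hat\mu^a|\le C$ for $a\in\{0,1\}$.
\end{assumption}

This is the boundedness hypothesis of \citet{yang2025} without its bound on the true $\pi^{-1}$. We read their bound on the estimated inverse propensity as applying to both treatment arms. Their proof uses it in that way, and Remark~\ref{rem:two} shows that this reading is needed.

\subsection{Related work}

Replacing an importance weight by a conditional expectation is a form of Rao--Blackwellization. It was developed for off-policy learning by \citet{rowland2020}, and is the basis of the marginal ratio estimator of \citet{taufiq2023}. The closest work is \citet{yang2025}, which contains the only earlier proof of Theorem~\ref{thm:dr} that we know. We retain two of its ideas: the oracle AMR score has the same mean as the AIPW score, and Cauchy--Schwarz controls the error in the weights. The product form of the AIPW bias and the device of conditioning on the training folds are standard \citep{chernozhukov2018,kennedy2024}. We derive what we need of both.

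It is known that conditional expectation is discontinuous in the conditioning variable \citep{wu2012,yuksel2012}. Our counterexample uses the same mechanism as Example~II.2 of \citet{domanovitz2025}, in which a small perturbation of an integer reveals a second variable. Here ordinary cell means supply the perturbation. On the positive side, \citet{wu2012} prove continuity of the minimum mean square error under independent additive noise with a bounded continuous density. \citet{domanovitz2025} prove continuity of conditional expectations under a Markov condition, and approximation by continuous functions, which we use in~\eqref{eq:lip}, also appears in their argument. Proposition~\ref{prop:density} is a result of this type for covariate-dependent shifts and arbitrary conditional densities.

Learned covariate representations raise a related issue. \citet{waagepetersen2026} use a single sample split and normalize by a variance that depends on the fitted representation. Our question is when a cross-fitted estimator attains the variance associated with the limiting conditioning variable. No result from the papers above is assumed in our proofs.

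\section{Methodology}\label{sec:method}

\subsection{The augmented marginal ratio estimator}

As in Algorithm~1 of \citet{yang2025}, split the sample, independently of its values, into a fixed number $K$ of folds $D_k$ of sizes $n_k\ge1$. For each $k$, the remaining data $D_{-k}$ are used to fit $\hat\pi$, $\hat\mu^0$, $\hat\mu^1$ and a univariate function $\hat w^*$, which estimates
\[
w^{*0}(v)=\E[\hat h\mid \hat Y^*=v].
\]
Here and below, $\E$ and the $L_2$ norm $\nm{\cdot}$ are taken \emph{with $D_{-k}$ held fixed}, while $\Eall$ averages over all the data. We usually suppress $k$, and conditions on fitted functions are imposed for each $k$. As in the original proofs, $\nm{\hat w^*-w^{*0}}$ means $\nm{\hat w^*(\hat Y^*)-w^{*0}(\hat Y^*)}$.

\begin{definition}[AMR and oracle AMR; \citealp{yang2025}]
Let $\hat\theta_k$ and $\hat\theta^0_k$ be the averages over $D_k$ of $\hat w^*(\hat Y^*)\hat Y^*$ and of $\hat g=w^{*0}(\hat Y^*)\hat Y^*$, respectively. Then
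\[
\hat\theta_{AMR}=\sum_{k=1}^K\frac{n_k}{n}\,\hat\theta_k,
\qquad
\hat\theta^0_{AMR}=\sum_{k=1}^K\frac{n_k}{n}\,\hat\theta^0_k .
\]
\end{definition}

\subsection{A finite-sample bound}

The adjustment $\hat\mu^*$ is a weighted mean of the two fitted regressions. If those regressions are exact, then $\mu^A-\hat\mu^*$ equals $\tau/\hat h$, whatever $\hat\pi$ may be, so the weight cancels pointwise. Keeping track of the regression error in this cancellation gives the following bound.

\begin{proposition}[Error on one fold]\label{prop:bound}
Under Assumptions~\ref{ass:id} and~\ref{ass:bd},
\[
\E|\hat\theta_k-\theta|\le\Big(\nm{\hat w^*-w^{*0}}+\frac{1}{c\sqrt{n_k}}\Big)\nm{\hat Y^*}+b,
\qquad
b=\frac1c\,\nm{\hat\pi-\pi}\sum_{a=0}^1\nm{\hat\mu^a-\mu^a}.
\]
\end{proposition}

\section{Double robustness and asymptotic normality}\label{sec:asymptotic}

Our theorems are numbered to match those of \citet{yang2025}.

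\subsection{Double robustness}

\begin{theorem}[Double robustness of $\hat\theta_{AMR}$]\label{thm:dr}
Let Assumptions~\ref{ass:id} and~\ref{ass:bd} hold, and let $\nm{\hat w^*-w^{*0}}=\op(1)$. If $\nm{\hat\pi-\pi}=\op(1)$, or if $\nm{\hat\mu^a-\mu^a}=\op(1)$ for both $a$, then $\hat\theta_{AMR}\toP\theta$.
\end{theorem}

Appendix~\ref{app:dr} proves Proposition~\ref{prop:bound} and this theorem together. The inconsistent nuisance estimate need not converge to any limit.

\begin{remark}[Both arms must be bounded]\label{rem:two}
Bounds on $1/\pi$ and $1/\hat\pi$ alone would not suffice. Let $X$ be uniform on $(0,1)$, $\pi=1/2$ and $Y^0=Y^1=1$, so that $\theta=0$. Take $\hat\mu^a=0$ and $\hat w^*=w^{*0}$, with $\hat\pi=1-1/n$ on $(0,1/n)$ and $\hat\pi=1/2$ elsewhere. Then $1/\hat\pi\le2$ for $n\ge2$, and $\nm{\hat\pi-\pi}\to0$. However, $\hat Y^*=1$, so $\hat\theta_{AMR}=\E\hat h=\frac{1}{2(n-1)}-\frac12\to-\frac12$.
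\end{remark}

\subsection{Asymptotic normality}

\begin{assumption}[Rates]\label{ass:rate}
For $a\in\{0,1\}$, both $\nm{\hat\pi-\pi}$ and $\nm{\hat\mu^a-\mu^a}$ are $\op(1)$, and their product is $\op(n^{-1/2})$.
\end{assumption}

Let $w^*(v)=\E[h\mid Y^*=v]$, and split the true AIPW score as
\[
hY^*=g+R,\qquad g=w^*(Y^*)Y^*,\qquad \E[R\mid Y^*]=0 .
\]
Thus $R$ is the noise that AMR is designed to remove. Write $\sigma^2=\Var g$.

Theorem~2 of \citet{yang2025} asserts that $\sqrt n(\hat\theta^0_{AMR}-\theta)\rightsquigarrow\mathcal N(0,\sigma^2)$ under the hypotheses of their Theorem~1 and Assumption~\ref{ass:rate}. Their Theorem~3 asserts the same for $\hat\theta_{AMR}$ when $\nm{\hat w^*-w^{*0}}=\op(n^{-1/2})$. Both assertions fail in the next example, which is verified in Appendix~\ref{app:example}.

\begin{example}[A randomized trial]\label{ex:counter}
Let $X,A,U$ be independent, with $\P(X=1)=3/4$, $\P(X=-1)=1/4$, $A$ uniform on $\{0,1\}$ and $U$ uniform on $\{1,2\}$. Put $Y^a=(2a-1)XU$. Use $K\ge2$ folds with $n_k/n\to1/K$. Take $\hat\pi=1/2$, estimate $\mu^a(x)$ by cell means, and obtain $\hat w^*$ by unrestricted least squares regression of $\hat h$ on $\hat Y^*$. All the hypotheses just listed hold, and $\sigma^2=1/4$. Nevertheless, both $\sqrt n(\hat\theta^0_{AMR}-\theta)$ and $\sqrt n(\hat\theta_{AMR}-\theta)$ converge in distribution to $\mathcal N(0,31/4)$.
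\end{example}

\citet{yang2025} offer two arguments for their Theorem~2. The first invokes Theorem~5.31 of \citet{vdv1998}, which requires the estimating function to be $L_2$-continuous in the nuisance parameter. That continuity fails here. The second, as they note, does not identify the variance.

The missing quantity is the part of $R$ that can be predicted from the \emph{estimated} adjusted outcome. For the fit that omits fold $k$, let $\Pi_k f=\E[f\mid\hat Y^*]$, and put
\[
\Lambda_n=\sum_{k=1}^K\frac{n_k}{n}\,\nm{\Pi_kR}^2 .
\]

\begin{theorem}[Asymptotic normality of $\hat\theta^0_{AMR}$]\label{thm:oracle}
Under Assumptions~\ref{ass:id}--\ref{ass:rate},
\[
\sqrt n\,(\hat\theta^0_{AMR}-\theta)\rightsquigarrow\mathcal N(0,\sigma^2)
\quad\text{if and only if}\quad \Lambda_n\toP0 .
\]
\end{theorem}

The proof is in Appendix~\ref{app:oracle}. Since the condition is necessary, the theorem covers every case in which the original assertion is true. For outcomes with a conditional density the condition is automatic.

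\begin{proposition}[Outcomes with a density]\label{prop:density}
Under Assumptions~\ref{ass:id}--\ref{ass:rate}, if $Y$ has a conditional Lebesgue density given $(A,X)$, then $\Lambda_n\toP0$.
\end{proposition}

The density need not be bounded or continuous, and no smoothness of $w^*$ is required; see Appendix~\ref{app:density}. Finally, the result passes to estimated weights (Appendix~\ref{app:feasible}).

\begin{theorem}[Asymptotic normality of $\hat\theta_{AMR}$]\label{thm:feasible}
Let Assumptions~\ref{ass:id}--\ref{ass:rate} hold, and let $\nm{\hat w^*-w^{*0}}=\op(n^{-1/2})$. Then $\sqrt n\,(\hat\theta_{AMR}-\theta)\rightsquigarrow\mathcal N(0,\sigma^2)$ if and only if $\Lambda_n\toP0$. In particular, this limit holds when $Y$ has a conditional Lebesgue density given $(A,X)$.
\end{theorem}

\section{Discussion}\label{sec:discussion}

Double robustness of AMR uses only the facts that conditional expectation preserves means and bounds. It therefore holds for discrete and continuous outcomes alike. The limiting variance also depends on how the conditional expectation changes when $Y^*$ is replaced by $\hat Y^*$. A conditional density, such as the Gaussian one in Example~1 of \citet{yang2025}, makes this change negligible. With a discrete outcome, the whole asymptotic gain over AIPW can disappear. We have not weakened the demanding rate for $\hat w^*$ in Theorem~\ref{thm:feasible}, and our results do not address the finite-sample gains that regularized weights may bring.

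\begin{thebibliography}{99}

\bibitem[Chernozhukov et~al.(2018)]{chernozhukov2018}
V.~Chernozhukov, D.~Chetverikov, M.~Demirer, E.~Duflo, C.~Hansen, W.~Newey and J.~Robins.
Double/debiased machine learning for treatment and structural parameters.
\emph{The Econometrics Journal}, 21(1):C1--C68, 2018.

\bibitem[Domanovitz and Khina(2025)]{domanovitz2025}
E.~Domanovitz and A.~Khina.
Markovian continuity of the MMSE. arXiv:2504.14659, 2025.

\bibitem[Kennedy(2022)]{kennedy2024}
E.~H. Kennedy.
Semiparametric doubly robust targeted double machine learning: a review. arXiv:2203.06469, 2022.

\bibitem[Robins et~al.(1994)]{robins1994}
J.~M. Robins, A.~Rotnitzky and L.~P. Zhao.
Estimation of regression coefficients when some regressors are not always observed.
\emph{Journal of the American Statistical Association}, 89(427):846--866, 1994.

\bibitem[Rowland et~al.(2020)]{rowland2020}
M.~Rowland, A.~Harutyunyan, H.~van Hasselt, D.~Borsa, T.~Schaul, R.~Munos and W.~Dabney.
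Conditional importance sampling for off-policy learning. In \emph{AISTATS}, 2020. arXiv:1910.07479.

\bibitem[Taufiq et~al.(2023)]{taufiq2023}
M.~F. Taufiq, A.~Doucet, R.~Cornish and J.-F. Ton.
Marginal density ratio for off-policy evaluation in contextual bandits. In \emph{NeurIPS}, 2023. arXiv:2312.01457.

\bibitem[van~der Vaart(1998)]{vdv1998}
A.~W. van~der Vaart. \emph{Asymptotic Statistics}. Cambridge University Press, 1998.

\bibitem[Waagepetersen et~al.(2026)]{waagepetersen2026}
A.~Waagepetersen, A.~Risom, N.~R. Hansen and A.~R. Lundborg.
Outcome-adapted automatic debiased machine learning. arXiv:2607.03351, 2026.

\bibitem[Wu and Verd\'u(2012)]{wu2012}
Y.~Wu and S.~Verd\'u.
Functional properties of minimum mean-square error and mutual information.
\emph{IEEE Transactions on Information Theory}, 58(3):1289--1301, 2012.

\bibitem[Yang and Evans(2025)]{yang2025}
L.~Yang and R.~J. Evans.
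Outcome-informed weighting for robust ATE estimation. arXiv:2503.15989, March 2025.

\bibitem[Y\"uksel and Linder(2012)]{yuksel2012}
S.~Y\"uksel and T.~Linder.
Optimization and convergence of observation channels in stochastic control.
\emph{SIAM Journal on Control and Optimization}, 50(2):864--887, 2012.

\end{thebibliography}

\appendix

\section{Main proofs}\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:bound} and Theorem~\ref{thm:dr}}\label{app:dr}

\begin{proof}
Put $d=\hat\pi(\mu^0-\hat\mu^0)+(1-\hat\pi)(\mu^1-\hat\mu^1)$. Then $\mu^1-\hat\mu^*=\hat\pi\tau+d$ and $\mu^0-\hat\mu^*=-(1-\hat\pi)\tau+d$, which together say that
\[
\E[\hat Y^*\mid A,X]=\tau/\hat h+d .
\]
Multiply by $\hat h$ and take expectations. Since $\hat g=\E[\hat h\hat Y^*\mid\hat Y^*]$, this gives
\begin{equation}\label{eq:bias}
|\E\hat g-\theta|=|\E[\hat h d]|
=\Big|\E\Big[\frac{(\pi-\hat\pi)\,d}{\hat\pi(1-\hat\pi)}\Big]\Big|\le b
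\end{equation}
by Cauchy--Schwarz. Next, $\hat\theta^0_k$ is the mean of $n_k$ independent copies of $\hat g$, and $|\hat g|\le|\hat Y^*|/c$, so
\begin{equation}\label{eq:var}
\E|\hat\theta^0_k-\E\hat g|\le\sqrt{\Var(\hat g)/n_k}\le\nm{\hat Y^*}/(c\sqrt{n_k}).
\end{equation}
The triangle and Cauchy--Schwarz inequalities give
\begin{equation}\label{eq:weight}
\E|\hat\theta_k-\hat\theta^0_k|\le\nm{\hat w^*-w^{*0}}\,\nm{\hat Y^*}.
\end{equation}
Adding \eqref{eq:bias}--\eqref{eq:weight} proves the proposition.

For the theorem, $\nm{\hat Y^*}\le\nm{Y}+C$, and $b$ is a bounded factor times an $\op(1)$ factor. So each $T_k=(n_k/n)(\hat\theta_k-\theta)$ satisfies $\E|T_k|=\op(1)$. By Markov's inequality,
\begin{equation}\label{eq:markov}
\P(|T_k|>\epsilon)\le\Eall\min\{1,\E|T_k|/\epsilon\}\to0\qquad\text{for every }\epsilon>0 .
\end{equation}
Hence $\hat\theta_{AMR}-\theta=\sum_kT_k\toP0$.
\end{proof}

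\subsection{Proof of Theorem~\ref{thm:oracle}}\label{app:oracle}

\begin{proof}
Since $\hat\pi\in[c,1-c]$ is consistent, also $\pi\in[c,1-c]$ almost surely. Hence $g$ and $R$ are square-integrable, and \eqref{eq:bias} at the true nuisance functions gives $\E g=\theta$. The shift
\begin{equation}\label{eq:delta}
\delta(X)=\hat Y^*-Y^*=d+(\hat\pi-\pi)\tau
\qquad\text{satisfies}\qquad \nm{\delta}=\op(1).
\end{equation}

\emph{Expansion.} Fix a fold, write $\Pi=\Pi_k$, and set
\[
e=\hat g-g-\Pi R=\Pi(\hat h\hat Y^*-hY^*)+(\Pi g-g).
\]
The operator $\Pi$ is an orthogonal projection, and $|\hat h-h|\le\min\{c^{-1},c^{-2}|\hat\pi-\pi|\}$. For every $M>0$, the first term on the right therefore has norm at most
\[
\nm{\hat h\delta+(\hat h-h)Y^*}\le c^{-1}\nm{\delta}+Mc^{-2}\nm{\hat\pi-\pi}+c^{-1}\nm{Y^*\one\{|Y^*|>M\}}.
\]
For the second term, every Lipschitz function $f$ gives
\begin{equation}\label{eq:lip}
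\nm{\Pi g-g}\le\nm{f(\hat Y^*)-g}\le\operatorname{Lip}(f)\nm{\delta}+\nm{f(Y^*)-g}.
\end{equation}
The last summand in each display does not depend on $n$ and can be made arbitrarily small. For \eqref{eq:lip}, this is because Lipschitz functions are dense in $L_2$ of the law of $Y^*$. Thus $\nm{\Pi g-g}$ and $\nm{e}$ are $\op(1)$.

By \eqref{eq:bias}, $|\E e|\le b=\op(n^{-1/2})$, so
\[
\E\Big|n^{-1/2}\sum_{i\in D_k}e(Z_i)\Big|\le\nm{e}+\sqrt n\,b=\op(1).
\]
Arguing as in \eqref{eq:markov} and summing over folds, we obtain $\sqrt n(\hat\theta^0_{AMR}-\theta)=S_n+L_n+\op(1)$, where
\[
S_n=\frac1{\sqrt n}\sum_{i=1}^n\{g(Z_i)-\theta\},\qquad
L_n=\frac1{\sqrt n}\sum_{k=1}^K\sum_{i\in D_k}(\Pi_kR)(Z_i).
\]

\emph{Sufficiency.} Given $D_{-k}$, the contribution of fold $k$ to $L_n$ has mean zero and variance $(n_k/n)\nm{\Pi_kR}^2\le\Lambda_n$. So $\Lambda_n=\op(1)$ implies $L_n=\op(1)$. The central limit theorem for $S_n$ gives the stated limit.

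\emph{Necessity.} We first check that $(S_n+L_n)^2$ is uniformly integrable. Given $\eta>0$, split each of $g-\theta$ and $R$ into a bounded centred function and a centred function of norm at most $\eta$. Each $\Pi_k$ preserves these properties. Conditioning fold by fold and using Minkowski's inequality, we see that $S_n+L_n$ is the sum of a variable with fourth moment bounded in $n$ and a variable with second moment at most $(K+1)^2\eta^2$. As $\eta$ is arbitrary, uniform integrability follows. The stated normal limit therefore implies
\begin{equation}\label{eq:second}
\Eall(S_n+L_n)^2\to\sigma^2=\Eall S_n^2 .
\end{equation}

For $i\in D_k$, the variable $(\Pi_kR)(Z_i)$ has mean zero given all the other observations. Hence, for any fixed centred $\phi\in L_2$,
\begin{equation}\label{eq:cov}
\Eall\Big[L_n\,\frac1{\sqrt n}\sum_{j=1}^n\phi(Z_j)\Big]
=\sum_{k=1}^K\frac{n_k}{n}\,\Eall\big\{\E[\phi\,\Pi_kR]\big\}.
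\end{equation}
Take $\phi=g-\theta$. As $R$ is orthogonal to functions of $Y^*$, we have $\E[\phi\,\Pi_kR]=\E[R(\Pi_kg-g)]$. This is at most $\nm{R}\nm{g}$ in absolute value, and is $\op(1)$ by \eqref{eq:lip}. Thus $\Eall[L_nS_n]\to0$, and \eqref{eq:second} yields $\Eall L_n^2\to0$. Now take $\phi=R$ in \eqref{eq:cov}, to obtain
\[
\Eall\Lambda_n\le\nm{R}\,(\Eall L_n^2)^{1/2}\to0 . \qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:density}}\label{app:density}

\begin{proof}
The variable $Y^*$ also has a conditional density $p(v\mid A,X)$. Put
\[
r(v)=\{h(A,X)-w^*(v)\}\,v\,p(v\mid A,X),\qquad
\omega(t)=\sup_{|s|\le t}\int|r(v-s)-r(v)|\,\mathrm dv .
\]
Then $\omega(t)\le2\int|r(v)|\,\mathrm dv=2\,\E[\,|R|\mid A,X]$. Translation is continuous in $L_1(\mathbb R)$, so dominated convergence gives $\E\,\omega(t)\to0$ as $t\downarrow0$. This expectation does not involve the fitted functions.

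Fix a fold, and choose a measurable $u$ with $|u|\le1$ such that $u(\hat Y^*)$ is the sign of $\Pi R$. Since $\E[R\,u(Y^*)]=0$, for every $t>0$ we have
\begin{align*}
\E|\Pi R|&=\E\big[R\{u(Y^*+\delta)-u(Y^*)\}\big]
=\E\int u(v)\{r(v-\delta(X))-r(v)\}\,\mathrm dv\\
&\le\E\,\omega(t)+2\,\E\big[|R|\one\{|\delta|>t\}\big]
\le\E\,\omega(t)+2\nm{R}\nm{\delta}/t .
\end{align*}
By \eqref{eq:delta}, it follows that $\E|\Pi R|=\op(1)$. Finally, for every $M>0$,
\[
\nm{\Pi R}^2=\E[R\,\Pi R]\le M\,\E|\Pi R|+\nm{R\one\{|R|>M\}}\nm{R}.
\]
Let $n\to\infty$ and then $M\to\infty$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:feasible}}\label{app:feasible}

\begin{proof}
By \eqref{eq:weight} and the argument in \eqref{eq:markov}, $\sqrt n(\hat\theta_{AMR}-\hat\theta^0_{AMR})=\op(1)$. Apply Theorem~\ref{thm:oracle} and Proposition~\ref{prop:density}.
\end{proof}

\section{Derivation of the limits in Example~\ref{ex:counter}}\label{app:example}

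Here $\pi=1/2$ and $\mu^a(x)=\frac32(2a-1)x$. Hence $\theta=3/2$, $\mu^*=0$, $Y^*=Y$ and $hY^*=2XU$. We have $|Y|=U$, and the sign $(2A-1)X$ of $Y$ is independent of $(X,U)$. Therefore
\[
g=\E[2XU\mid Y]=U,\qquad \sigma^2=\tfrac14,\qquad \Var(hY^*)=10-\tfrac94=\tfrac{31}4 .
\]
Set all fitted values to zero on empty cells. The cell means are bounded and consistent, and $\hat\pi=\pi$. So Assumptions~\ref{ass:id}--\ref{ass:rate} hold, and the true inverse propensities are bounded as well.

Let $\bar U_{a,x}$ be the training mean of $U$ in the cell $\{A=a,X=x\}$. When no cell is empty,
\[
\hat\mu^*(x)=\tfrac{x}{2}\,(\bar U_{1,x}-\bar U_{0,x}).
\]
The four variables $\sqrt n(\bar U_{a,x}-3/2)$ converge jointly to independent nondegenerate normals. Thus $\hat\mu^*(x)=\Op(n^{-1/2})$, and $\sqrt n\{\hat\mu^*(1)-\hat\mu^*(-1)\}$ has a continuous limit law. With probability tending to one, the following therefore hold for every fold: the numbers $\hat\mu^*(1)$ and $\hat\mu^*(-1)$ are distinct and lie in $(-\frac12,\frac12)$, and all eight values of $(X,A,U)$ occur in the training data.

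On this event, rounding $\hat Y^*=Y-\hat\mu^*(X)$ recovers $Y$, the remainder recovers $X$, and the sign of $XY$ recovers $A$. So $h$ is a function of $\hat Y^*$, and least squares fits it exactly:
\[
\hat w^*(\hat Y^*)=w^{*0}(\hat Y^*)=h .
\]
In particular, $\nm{\hat w^*-w^{*0}}=\op(n^{-1/2})$. On the same event, writing $\hat\mu^*_{-k}$ for the fit that omits fold $k$,
\[
\hat\theta_{AMR}=\hat\theta^0_{AMR}
=\frac1n\sum_{i=1}^n2X_iU_i-\sum_{k=1}^K\sum_{x=\pm1}\hat\mu^*_{-k}(x)\cdot\frac1n\sum_{i\in D_k}2(2A_i-1)\one\{X_i=x\}.
\]
Each of the $2K$ subtracted terms is a product of two $\Op(n^{-1/2})$ factors. The central limit theorem for $2XU$ gives the limit $\mathcal N(0,31/4)$ for both estimators.

\end{document}
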